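# Lower Bounds on the Homogeneous $\mathcal L_2$-Gain of Differentiators: A Two-Thirds Law at Degree Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous $\mathcal L_2$-gain from noise and disturbance to the error in the highest estimated derivative is minimized over all gains of the homogeneous differentiator. For each fixed dimension $n\ge2$ and homogeneity degree $d\to0$, the infimum is shown to be $\gamma_n+c_n|d|^{2/3}+o(|d|^{2/3})$. Here $\gamma_n$ is the linear optimum, and $c_n>0$ is given by a Riccati equation and the Laplace limit constant. Every tuning with this performance has gains of order $|d|^{-2/3}$. One feedthrough term achieves $\gamma_n+O(|d|)$ with fixed gains, which is optimal among all causal differentiators up to $O(|d|)$. For $n=2$ and every $d\in(-1,1)\setminus\{0\}$, each causal differentiator has a gain above the linear optimum $\gamma_2=1$.

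## I. Introduction

Homogeneous differentiators [1] connect the linear high-gain observer, of degree $d=0$, with Levant's exact differentiator, of degree $d=-1$. Their sensitivity to noise and disturbances can be measured by the homogeneous $\mathcal L_p$-gain of Zhang, Moreno and Reger [2].

Voß, Moreno and Reger [3] bound the homogeneous $\mathcal L_2$-gain from above in dimension two and minimize the bound over one scaling parameter. They name the remaining gain, the storage function, the degree and higher orders as directions for improvement. Gain selection at arbitrary order is the subject of [4]. Limits for all causal differentiators are known for the worst-case pointwise error, due to Seeber and Haimovich [5], [6]. For $d=0$, the integral problem belongs to $\mathcal H_\infty$ filtering [7]. We are not aware of published lower bounds for $d\ne0$ that hold for every tuning.

This article asks how much these improvements can yield, and gives three answers.

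1. For each fixed $n$ and $d\to0$, the best tuning exceeds the linear optimum by $(c_n+o(1))|d|^{2/3}$, and we determine $c_n$ (Theorem 1). Thus $d=0$ is a strict local minimizer at every order.
2. This loss is caused by the structure of the differentiator. A feedthrough term reduces it to $O(|d|)$ (Theorem 2).
3. For $n=2$, degree zero is the unique minimizer over all $d\in(-1,1)$, even when all causal differentiators are admitted (Theorem 3).

As in [3], each degree is assessed in its own homogeneous input norm.

Section II fixes the notation. Section III treats the linear case and the mechanism behind the exponent $2/3$. Section IV states the problem and prepares the storage functions. Section V contains the results, and Section VI concludes.

## II. Preliminaries

### A. Homogeneous Arbitrary Order Differentiator

Let $n\ge2$, $-1<d<1/(n-1)$ and $r_i=1-(n-i)d$ for $i=1,\dots,n+1$. Write $\lceil z\rfloor^\beta=|z|^\beta\operatorname{sign}z$. Given the measurement $m=f_0-\nu$, the differentiator with gains $k_i>0$ is

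$$\dot x=Ax-\Phi(w),\qquad w=x_1-m,\qquad \Phi_i(w)=k_i\lceil w\rfloor^{1+id/r_1}.\tag{1}$$

Here $Ax=(x_2,\dots,x_n,0)^\top$. Put $B=(0,\dots,0,1)^\top$, $C=(1,0,\dots,0)$ and $N=\operatorname{diag}(1,\dots,n)$. With $e_i=x_i-f_0^{(i-1)}$ and $\delta=-f_0^{(n)}$,

$$\dot e=Ae-\Phi(w)+B\delta,\qquad w=e_1+\nu,\qquad y=e_n.\tag{2}$$

### B. Homogeneous $\mathcal L_2$-Gain

Set $p=2/r_1$ and $q=2/r_{n+1}$. The gain $\gamma(k,d)$ is the least $\gamma\in[0,\infty]$ such that

$$\int_0^T y^2\,dt\le\gamma^2\int_0^T\big(|\nu|^p+|\delta|^q\big)\,dt\tag{3}$$

for all $T$, all bounded measurable inputs and all solutions with $e(0)=0$. A homogeneous $C^1$ storage function $V\ge0$ of degree $2-d$ certifies $\gamma^{-2}\ge\mu$ if

$$\mathcal J:=\nabla V\cdot\dot e+\mu y^2-|\nu|^p-|\delta|^q\le0\quad\text{for all }e,\nu,\delta.\tag{4}$$

All our upper bounds come from such functions. The results therefore also hold if the gain is defined through storage functions, as in [3].

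A *causal differentiator* is any map from $m$ to a measurable estimate of $f_0^{(n-1)}$ whose value at $t$ depends only on $m|_{[0,t]}$. Its gain is defined by (3), with $y$ the estimation error and $f_0^{(i)}(0)=0$ for $i<n$.

### C. Elementary Estimates

Taylor's formula in $\beta$ gives, for $|\beta|\le1/8$,

$$\big|\lceil z\rfloor^{1+\beta}-z-\beta z\log|z|\big|\le c\,\beta^2(1+|z|^{5/4})\quad(z\in\mathbb R),\tag{5}$$

$$\big||z|^{2+\beta}-z^2\big|\le c_R|\beta||z|\quad(|z|\le R).\tag{6}$$

Throughout, $n$ is fixed, $\varepsilon=|d|^{1/3}$ and $\varsigma=\operatorname{sign}d$.

## III. Linear Optimum versus Homogeneity

### A. The Linear Case

Let $\mu_n>0$ be the largest constant such that

$$\mu_n\int_{-\infty}^0(\phi^{(n-1)})^2\,dt\le\int_{-\infty}^0\big(\phi^2+(\phi^{(n)})^2\big)\,dt\tag{7}$$

for all $\phi\in H^n(-\infty,0)$, and put $\gamma_n=\mu_n^{-1/2}$. Hardy and Littlewood proved $\mu_2=1$ [8]. General $n$ was treated by Ljubič and Kuptsov [9]. We need this classical problem in state-space form. Define

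$$\mathcal R_\mu(Z)=A^\top Z+ZA+ZBB^\top Z+\mu BB^\top-C^\top C.$$

**Lemma 1 (Critical Riccati solution).** *There is a symmetric $Z\ge0$ with $\mathcal R_{\mu_n}(Z)=0$ such that all eigenvalues of $F=A+BB^\top Z$ have positive real part. Its kernel is spanned by a vector $b$ with*

$$b_1=1,\qquad \mu_nb_n^2=1,\qquad ZAb=C^\top-\mu_nb_nB.\tag{8}$$

*Let $\xi(t)=\exp(Ft)b$. The vectors $Z\xi(t)$, $t\le0$, span the range of $Z$, and $\psi=b^\top NZ\xi$ does not vanish identically.*

*Proof.* We first show that $\Pi(\omega)=1+\omega^{2n}-\mu_n\omega^{2n-2}$ is positive. Suppose $\Pi(\omega)\le0$ with $\omega>0$. Choose $z$ with $|z|=\omega$, $\operatorname{Re}z>0$ and $1+z^{2n}-\mu_nz^{2n-2}\ne0$. For $\phi=\operatorname{Re}(u\exp(zt))$ with $|u|=1$, the right side of (7) minus the left side equals

$$\frac{\Pi(\omega)}{4\operatorname{Re}z}+\operatorname{Re}\frac{u^2(1+z^{2n}-\mu_nz^{2n-2})}{4z}.$$

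This is negative for a suitable $u$, a contradiction.

The Hamiltonian matrix of the Riccati equation has characteristic polynomial $s^{2n}+\mu_ns^{2n-2}+(-1)^n$, so it has no imaginary eigenvalue. Together with controllability of $(A,B)$, this yields a symmetric solution $Z$ for which $-F$ is Hurwitz [10, Ch. 13]. Along $\dot e=Ae+B\delta$,

$$e_1^2+\delta^2-\mu_ne_n^2=\tfrac{d}{dt}(e^\top Ze)+(\delta-B^\top Ze)^2.\tag{9}$$

Taking $\delta=B^\top Ze$ and using (7) gives $Z\ge0$. Backward integration of $\dot e=Fe+B(\delta-B^\top Ze)$ gives

$$\int_{-\infty}^0e_n^2\le c\Big(|e(0)|^2+\int_{-\infty}^0(\delta-B^\top Ze)^2\Big).$$

If $Z$ were definite, (9) would thus allow a larger constant in (7). Hence $Z$ is singular.

For $v\in\ker Z$, the Riccati equation gives $ZAv=v_1C^\top-\mu_nv_nB$ and $v_1^2=\mu_nv_n^2$. If $v_1=0$, then $Av\in\ker Z$, and $(Av)_n=0$ forces $(Av)_1=0$. Iterating gives $v=0$. So the kernel is one-dimensional and (8) holds.

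Finally, $\zeta=Z\xi$ satisfies $\zeta(0)=0$ and $\dot\zeta=\xi_1C^\top-\mu_n\xi_nB-A^\top\zeta$. Thus $\zeta_i=(-1)^{i-1}t^i/i!+O(t^{i+1})$ for $i<n$. These $n-1$ functions are linearly independent, which proves the spanning property. Also $\dot\psi(0)=1-n\ne0$. ∎

### B. Rectification of Noise

Let

$$\lambda=\max_{t>0}\frac{t}{\cosh t}=0.6627\ldots$$

be the Laplace limit constant, attained at $\vartheta=1.1996\ldots$. Let $\chi$ be a periodic function that equals $\exp\vartheta$ on a fraction $\exp(-\vartheta)/(2\cosh\vartheta)$ of its period and $-\exp(-\vartheta)$ elsewhere. Its averages are

$$\langle\chi\rangle=0,\qquad\langle\chi^2\rangle=1,\qquad\langle\lceil\chi\rfloor^{1+\beta}\rangle=\frac{\sinh\beta\vartheta}{\cosh\vartheta}=\lambda\beta+O(\beta^3).\tag{10}$$

A power nonlinearity therefore turns zero-mean noise into a drift, as in the theory of dither [11]. The matching upper estimate is

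$$2\Big|\sigma\omega\log\Big|\frac{\omega}{\lambda\sigma}\Big|\Big|\le\omega^2+\lambda^2\sigma^2\qquad(\sigma,\omega\in\mathbb R),\tag{11}$$

where the left side is zero if $\sigma\omega=0$. To verify it, substitute $|\omega|=\lambda|\sigma|\exp t$.

This suggests the exponent $2/3$. Gains of size $K$ miss the linear optimum by order $1/K$, while rectification costs order $K^2d^2$. The two terms balance at $K\approx|d|^{-2/3}$.

## IV. Problem Statement

We compare $\gamma_n^{\rm H}(d)=\inf_k\gamma(k,d)$ with the infimum $\gamma_n^{\rm C}(d)$ of the gain over all causal differentiators. The result involves the positive constants

$$g=\int_{-\infty}^0\xi_n^2\,dt,\qquad h=\int_{-\infty}^0\psi^2\,dt,\qquad\kappa_n=(2\lambda^2h)^{-1/3},\qquad\eta_n=\frac{3}{2g\kappa_n}.$$

Note that $\kappa_n$ is the unique minimizer of $1/\kappa+\lambda^2h\kappa^2$ over $\kappa>0$, and that the minimum is $g\eta_n$.

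### A. Homogeneous Storage Functions

Let $W\in C^1(\mathbb R^n\setminus\{0\})$ be positively homogeneous of degree two in the ordinary sense. Its *extension* $V$ is defined by $V(0)=0$ and

$$V(\rho^{r_1}e_1,\dots,\rho^{r_n}e_n)=\rho^{2-d}W(e)\qquad(|e|=1,\ \rho>0),$$

where $|\cdot|$ is the Euclidean norm. For small $|d|$ we have $2-d>\max_ir_i$, so $V\in C^1(\mathbb R^n)$. On the unit sphere, $\nabla V-\nabla W$ is parallel to $e$. Euler's identities for $V$ and $W$ then give

$$\nabla V=\nabla W+d\,\frac{(2n-1)W-\nabla W\cdot Ne}{\sum_ir_ie_i^2}\,e\qquad(|e|=1).\tag{12}$$

By homogeneity and continuity, it suffices to check (4) for $|e|=1$.

Large gains amplify the small last term of (12). We compensate it with a corrector, in the spirit of the perturbed test function method [12].

**Lemma 2 (Corrector).** *Let $\Psi$ be continuous on the unit sphere with $\Psi(\pm b/|b|)=0$. Then $\Psi$ is a uniform limit there of functions $b\cdot\nabla U$, with $U\in C^1(\mathbb R^n\setminus\{0\})$ positively homogeneous of degree two.*

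*Proof.* Approximate $\Psi$ by a smooth $\tilde\Psi$ that vanishes near $\pm b/|b|$, and extend $\tilde\Psi$ with degree one. For $z\perp b$, put $U(z+tb)=\int_0^t\tilde\Psi(z+t'b)\,dt'$. Then $b\cdot\nabla U=\tilde\Psi$, and $U$ is smooth where $z\ne0$. In a cone around each of $\pm b$, the function $U$ depends only on $z$ and has degree two. Hence it is $C^1$ there too. ∎

## V. Optimal Homogeneous $\mathcal L_2$-Gain

### A. Lower Bound for Every Tuning

**Proposition 1 (Necessary trade-off).** *Let $\eta\in\mathbb R$. Suppose that gains $k=k(d)$ satisfy*

$$\gamma(k,d)^{-2}\ge\mu=\mu_n-\eta\varepsilon^2+o(\varepsilon^2)$$

*along a sequence of nonzero degrees $d\to0$. Then, along a subsequence, $\varepsilon^2k\to\kappa b$ for some $\kappa\in(0,\infty)$, and*

$$g\eta\ge1/\kappa+\lambda^2h\kappa^2.$$

*Proof.* Choose $a>0$ such that $\ell_i=k_ia^{1+id/r_1}$ satisfy $a^2+|\ell|^2=|b|^2$. With $w=av$, system (2) becomes

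$$\dot e=Ae-\varphi(v)+B\delta,\qquad\varphi_i(v)=\ell_i\lceil v\rfloor^{1+id/r_1},\qquad\nu=av-e_1.$$

We may thus choose $v$ and $\delta$ freely. Every trajectory starting at zero has

$$J:=\int\big(|av-e_1|^p+|\delta|^q-\mu e_n^2\big)\,dt\ge0.$$

The same holds on $(-\infty,T]$ if $e,v,\delta$ are bounded and decay exponentially as $t\to-\infty$. Indeed, by controllability, a small state can be reached from zero in unit time with $v=0$, at a cost that tends to zero with the state.

For $t\le0$, we use $\delta=B^\top Ze$ and $e(0)=b$, that is,

$$e(t)=\xi(t)+\int_t^0\exp(F(t-t'))\,\varphi(v(t'))\,dt'.\tag{13}$$

Let $J_-$ be the cost on $(-\infty,0]$. The Riccati equation, $Zb=0$ and (6) give

$$J_-=\int_{-\infty}^0\big[a^2v^2-2ave_1+2e^\top Z\varphi(v)+(\mu_n-\mu)e_n^2\big]dt+O(\varepsilon^3).\tag{14}$$

The remainder is uniform as long as $av$ and $e$ stay bounded in $L^1\cap L^\infty$.

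*Step 1: direction of the gains.* Pass to a subsequence with $(a,\ell)\to(a^0,\ell^0)$. For fixed bounded $v$ of compact support, the limit of (14) is

$$\int_{-\infty}^0\big[(a^0v)^2+2v(e^\top Z\ell^0-a^0e_1)\big]dt\ge0.$$

Replace $v$ by $\theta v$, so that $e=\xi+O(\theta)$, and let $\theta\to0$ from both sides. This gives $\xi(t)^\top Z\ell^0=a^0\xi_1(t)$ for all $t\le0$. At $t=0$ we obtain $a^0=0$. Lemma 1 then gives $\ell^0\in\ker Z$. Since $|\ell^0|=|b|$ and $\ell^0_1\ge0$, we conclude that $a\to0$ and $\ell\to b$.

*Step 2: cost of finite gains.* Suppose $a\ge\varepsilon^3$. Fix $M>1$ and put $\tau=Ma$. Continue from $e(0)=b$ on $[0,\tau]$ with $\delta=0$ and $v=1/\tau$. Since $d\log\tau\to0$, we have $\tau\varphi(v)\to b$. Hence $e(t)=(1-t/\tau)b+o(1)$ uniformly. By (8), the additional cost is

$$\tau\int_0^1\big[(u-1/M)^2-u^2\big]du+o(\tau)=-a\big(1-1/M+o(1)\big).$$

The total cost is nonnegative and $M$ is arbitrary. Therefore

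$$J_-\ge a(1-o(1))-\varepsilon^3,\tag{15}$$

where $o(1)$ does not depend on the input before time zero. If $a<\varepsilon^3$, then (15) follows from $J_-\ge0$.

Taking $v=0$ in (14) and (15) shows $a=O(\varepsilon^2)$. Pass to a subsequence with $a/\varepsilon^2\to\bar a\in[0,\infty)$.

*Step 3: cost of rectification.* Fix $\rho>0$ and take

$$v(t)=-\varsigma\rho\,\varepsilon^{-1}\psi(t)\chi(\Omega t)\qquad(t\le0).$$

First let $\Omega\to\infty$ with $d$ fixed. By (10), we have the weak limits $v\rightharpoonup0$, $v^2\rightharpoonup\rho^2\psi^2/\varepsilon^2$ and

$$\varphi_i(v)\rightharpoonup\bar\varphi_i=-\varsigma\ell_i\lceil\rho\psi/\varepsilon\rfloor^{1+id/r_1}\,\frac{\sinh(id\vartheta/r_1)}{\cosh\vartheta}.$$

All these functions have an exponentially decaying majorant independent of $\Omega$. Hence $e$ converges in $L^1\cap L^\infty$ to the function $\bar e$ obtained by putting $\bar\varphi$ into (13).

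Now let $d\to0$. Since $\varepsilon^d\to1$, dominated convergence gives $\varepsilon^{-2}\bar\varphi\to-\lambda\rho\,\psi Nb$ in $L^1$. In particular, $\bar e\to\xi$ in $L^1\cap L^\infty$. Also $av=O(\varepsilon)$ in that space, so the remainder in (14) is uniform. Dividing (14) and (15) by $\varepsilon^2$ yields

$$\bar a\le g\eta+h(\bar a^2\rho^2-2\lambda\rho)\qquad\text{for every }\rho>0.$$

This excludes $\bar a=0$. The choice $\rho=\lambda/\bar a^2$ gives the asserted inequality with $\kappa=1/\bar a$. Finally, $\varepsilon^2k_i=\varepsilon^2\ell_ia^{-1-id/r_1}\to\kappa b_i$. ∎

### B. Gains That Attain the Bound

**Proposition 2 (Matching construction).** *Let $\eta>\eta_n$. For all sufficiently small $d\ne0$, there are positive gains and a positive definite homogeneous $C^1$ storage function satisfying (4) with $\mu=\mu_n-\eta\varepsilon^2$.*

*Proof. Step 1: gains.* Write $\kappa=\kappa_n$ and $\sigma=\sigma(e)=\kappa b^\top NZe$. Put $\theta=g(\eta-\eta_n)/\int_{-\infty}^0|\xi|^2dt$. Let $G$ solve

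$$F^\top G+GF=\eta BB^\top-\lambda^2\kappa^2ZNbb^\top NZ-\theta I.$$

Integration along $\xi$ gives $b^\top Gb=g\eta_n-\lambda^2h\kappa^2=1/\kappa$. By a Schur complement, $Z_\varepsilon=Z+\varepsilon^2G$ is positive definite for small $\varepsilon$, and $\varepsilon^2Z_\varepsilon^{-1}\to\kappa bb^\top$. On the unit sphere,

$$e^\top\mathcal R_\mu(Z_\varepsilon)e=-\varepsilon^2(\lambda^2\sigma^2+\theta)+O(\varepsilon^4).\tag{16}$$

Choose

$$\bar k=Z_\varepsilon^{-1}C^\top,\qquad k_i=\bar k_i\,\varepsilon^{-id/r_1}.\tag{17}$$

Then $\varepsilon^2\bar k\to\kappa b$. Moreover,

$$(A-\bar kC)^\top Z_\varepsilon+Z_\varepsilon(A-\bar kC)\le\mathcal R_\mu(Z_\varepsilon)<0.$$

Thus $A-\bar kC$ is Hurwitz, and the coefficients $\bar k_i$ of its characteristic polynomial are positive.

*Step 2: storage function.* By (11),

$$Q=\omega^2+\lambda^2\sigma^2+2\varsigma\sigma\omega\log|\omega/(\lambda\sigma)|\ge0.$$

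Also $Q/\omega^2\to1$ as $|\omega|\to\infty$, uniformly for $|e|=1$. Hence there is $\theta'>0$, independent of $d$, with

$$\theta+Q\ge2\theta'(1+|\omega|^{5/4})\qquad(|e|=1,\ \omega\in\mathbb R).\tag{18}$$

Put $E(e)=(2n-1)e^\top Ze-2e^\top ZNe$. Both $E$ and $\sigma$ vanish at $\pm b/|b|$. Lemma 2 therefore supplies $U$, independent of $d$, such that

$$\big|\kappa\,b\cdot(\nabla U+Ee)+2\sigma\log|\lambda\sigma|\big|\le\theta'\qquad(|e|=1).\tag{19}$$

Let $V$ be the extension of $W=e^\top Z_\varepsilon e+d\,U(e)$. It is positive definite, because the least eigenvalue of $Z_\varepsilon$ has order $\varepsilon^2$, while $|d|=\varepsilon^3$. By (12), uniformly on the sphere,

$$\nabla V=2Z_\varepsilon e+\varsigma\varepsilon^3(\nabla U+Ee)+o(\varepsilon^3).$$

*Step 3: dissipation inequality.* Let $|e|=1$ and write $w=\varepsilon\omega$, so that $\Phi_i(w)=\varepsilon\bar k_i\lceil\omega\rfloor^{1+id/r_1}$. From (5) and $Z_\varepsilon\bar k=C^\top$,

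$$\nabla V\cdot\Phi(w)=2e_1w+\varsigma\varepsilon^2\omega\big[\kappa\,b\cdot(\nabla U+Ee)+2\sigma\log|\omega|\big]+o(\varepsilon^2)(1+|\omega|^{5/4}).\tag{20}$$

For bounded $z$, we have $\max_\delta(z\delta-|\delta|^q)=(q-1)(|z|/q)^{q/(q-1)}=z^2/4+O(|d|)$. With (16), this gives for every $\delta$

$$\nabla V\cdot(Ae+B\delta)+\mu e_n^2-|\delta|^q\le e_1^2-\varepsilon^2(\lambda^2\sigma^2+\theta)+O(\varepsilon^3).\tag{21}$$

If $|w|\le10$, then $|\nu|^p=(w-e_1)^2+O(\varepsilon^3)$. Combining (18)–(21) yields

$$\mathcal J\le-\varepsilon^2\big[\theta+Q-(\theta'+o(1))(1+|\omega|^{5/4})\big]<0.$$

If $|w|>10$, then (20), (21) and $p\ge7/4$ give

$$\mathcal J\le2+2|w|+o(1)|w|^{5/4}-(|w|-1)^{7/4}<0.$$

Both estimates hold for all sufficiently small $|d|$, uniformly in $e,w,\delta$. ∎

**Theorem 1 (Two-thirds law).** *For every fixed $n\ge2$, as $d\to0$ from either side,*

$$\gamma_n^{\rm H}(d)=\gamma_n+c_n|d|^{2/3}+o(|d|^{2/3}),\qquad c_n=\frac{3\gamma_n^3(2\lambda^2h)^{1/3}}{4g}>0.$$

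*Every tuning $k(d)$ whose gain has this expansion satisfies $|d|^{2/3}k(d)\to\kappa_nb$.*

*Proof.* Propositions 1 and 2 give $\gamma_n^{\rm H}(d)^{-2}=\mu_n-\eta_n\varepsilon^2+o(\varepsilon^2)$. This is the expansion, with $c_n=\gamma_n^3\eta_n/2$. For $\eta=\eta_n$, Proposition 1 applies to every sequence $d\to0$ and forces $\kappa=\kappa_n$. ∎

**Remark 1 (Gain scaling is not enough).** Suppose $k_i=\alpha_iL^i$ with fixed $\alpha_i$, as in [3]. Then $\ell_n/\ell_1^n=\alpha_n\alpha_1^{-n}a^{1-n}$, which is incompatible with $a\to0$ and $\ell\to b$. Step 1 of Proposition 1 uses only $\mu\to\mu_n$. Hence $\liminf_{d\to0}\inf_L\gamma(k,d)>\gamma_n$.

### C. Removing the Loss by Feedthrough

Optimal linear $\mathcal H_\infty$ designs are known to lose order and acquire a feedthrough term [10]. We add a homogeneous version of such a term to (1):

$$k=Ab+b,\qquad\widehat{f_0^{(n-1)}}=x_n-b_n\lceil x_1-m\rfloor^{1/r_1}.\tag{22}$$

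**Theorem 2 (Feedthrough).** *For every fixed $n\ge2$, there is a constant $c$ such that, for all sufficiently small $|d|$:*

*(a) every causal differentiator has gain at least $\gamma_n-c|d|$;*

*(b) the differentiator (1), (22) has gain at most $\gamma_n+c|d|$.*

*Proof.* (a) Let $\phi$ be smooth and vanish near the initial time. The choices $f_0=\nu=\pm\phi$ both give $m=0$. Averaging (3) over them gives

$$\gamma^2\ge\frac{\int(\phi^{(n-1)})^2}{\int\big(|\phi|^p+|\phi^{(n)}|^q\big)}.$$

Take time shifts of $\xi_1|_{(-\infty,0]}$, cut off ever farther in the past. By (9) and (6), the limiting quotient is $\gamma_n^2+O(|d|)$.

(b) Put $A_k=A-kC$. By (8) and (9), for all $e,\nu,\delta$,

$$2e^\top Z(A_ke-k\nu+B\delta)+\mu_n\big(e_n-b_n(e_1+\nu)\big)^2=\nu^2+\delta^2-(\delta-B^\top Ze)^2.\tag{23}$$

We claim that $A_k$ is Hurwitz, which also gives $k_i>0$. Let $A_kv=zv$ with $\operatorname{Re}z\ge0$. The Hermitian form of (23) with $\nu=\delta=0$ gives $v_n=b_nv_1$. The last row of $A_kv=zv$ then reads $-b_nv_1=zb_nv_1$, so $v_1=0$. Now $Av=zv$ implies $v=0$, which proves the claim.

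Choose $P>0$ with $A_k^\top P+PA_k=-2I$. For some constant $c'$,

$$2e^\top P(A_ke-k\nu+B\delta)\le-|e|^2+c'(\nu^2+\delta^2).\tag{24}$$

Let $V$ be the extension of $e^\top(Z+M|d|P)e$, where $M|d|\le1$. Put $\tilde\nu=\lceil\nu\rfloor^{1/r_1}$ and $\tilde\delta=\lceil\delta\rfloor^{1/r_{n+1}}$. Then $D:=\tilde\nu^2+\tilde\delta^2=|\nu|^p+|\delta|^q$. For $|e|=1$, (5) gives

$$\dot e=A_ke-k\tilde\nu+B\tilde\delta+O(|d|)(1+D).$$

Furthermore,

$$y=e_n-b_n(e_1+\tilde\nu)+O(|d|)(1+|\tilde\nu|).$$

For $|\nu|\le2$, this follows from (5). For $|\nu|>2$, apply the mean value theorem to $\lceil\nu+e_1\rfloor^{1/r_1}-\lceil\nu\rfloor^{1/r_1}$.

Together with (12), (23) and (24), these estimates give

$$\nabla V\cdot\dot e+\mu_ny^2\le D+M|d|(c'D-1)+c''|d|(1+D),$$

where $c''$ is independent of $M$. With $M=c''+1$, the right side is at most $(1+O(|d|))D$. ∎

In particular, $\gamma_n^{\rm C}(0)=\gamma_n$, and $\gamma_n^{\rm H}(d)-\gamma_n^{\rm C}(d)\sim c_n|d|^{2/3}$. This last comparison uses the same input norm for both differentiators.

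### D. All Degrees in Dimension Two

**Theorem 3 (Optimal degree).** *For every $d\in(-1,1)\setminus\{0\}$, we have $\gamma_2^{\rm C}(d)>1=\gamma_2^{\rm C}(0)$.*

*Proof.* Here $1/p=(1-d)/2$ and $1/q=(1+d)/2$. Let $\phi\ne0$ have a Lipschitz derivative on a compact interval, with $\phi=\phi'=0$ at the left end. Put

$$K_\phi(d)=\frac{\|\phi'\|_2^2}{\|\phi\|_p\|\phi''\|_q}.$$

By Hölder's inequality, $\log K_\phi$ is concave on $[-1,1]$.

We derive two bounds of the form $\gamma^2\ge Y/(U_1^p+U_2^q)$ for an arbitrary causal differentiator. In both, scaling the amplitude and time of $\phi$ preserves $Y/(U_1U_2)$ and gives $(U_1,U_2)$ any positive values. Choosing $U_1^p=1/p$ and $U_2^q=1/q$ yields

$$\gamma^2\ge p^{-1/p}q^{-1/q}\,\frac{Y}{U_1U_2}.\tag{25}$$

*Case $0<|d|\le1/3$.* Let $\phi$ be smooth on $(-\infty,0]$ and supported in $[-R,0]$. Continue it affinely, as a $C^1$ function, to $t>0$. Its norms still refer to $[-R,0]$. With independent random signs $X_j$, put

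$$f_0(t)=\sqrt\tau\sum_{R\le j\tau\le T+R}X_j\phi(t-j\tau).$$

Let $m(t)$ be the part of this sum with $j\tau\le t$. Then $\nu(t)$ and $\delta(t)$ involve only the signs with $j\tau>t$, and the estimate at time $t$ is independent of those signs.

Let $M_p$ be the $L^p$-norm of a standard Gaussian variable. For $t\in[R,T]$ and $\tau\to0$, independence and the central limit theorem give

$$\liminf\mathbb E\,y(t)^2\ge\|\phi'\|_2^2,\qquad\mathbb E|\nu(t)|^p\to M_p^p\|\phi\|_2^p,\qquad\mathbb E|\delta(t)|^q\to M_q^q\|\phi''\|_2^q.$$

Khintchine's inequality bounds all moments of $\nu$ and $\delta$ uniformly in $t$, $T$ and small $\tau$. Take expectations in (3), let $\tau\to0$, and then let $T\to\infty$. Since $\mu_2=1$, the quotient $K_\phi(0)$ can be made arbitrarily close to $2$. Thus (25) gives

$$\gamma^2\ge\frac{2p^{-1/p}q^{-1/q}}{M_pM_q}=\exp(-\Lambda(d)),$$

where

$$\Lambda(d)=H\Big(\frac{1-d}2\Big)+H\Big(\frac{1+d}2\Big),\qquad H(x)=x\log\frac{\Gamma(\frac1{2x}+\frac12)}{x\sqrt\pi}.$$

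The series for $(\log\Gamma)''$ gives

$$H''(x)=-\frac1{1+x}-\frac1{(1+x)^2}+\sum_{j=3,5,\dots}\frac1{x(1+jx)^2}.$$

Every term of the sum is convex. On $[1/3,2/3]$, the term $j=3$ has second derivative at least $11/4$, its value at $2/3$. The first two terms together have second derivative at least $-351/128>-11/4$. So $H''$ is convex there.

Consequently, the even function $\Lambda''$ is nondecreasing on $[0,1/3]$. Since $\Lambda(0)=\Lambda'(0)=0$, so is $\Lambda(d)/d^2$. Finally,

$$\exp(3\Lambda(1/3))=\frac{27\,\Gamma(5/4)^2}{4\pi^{3/2}}=0.9959\ldots<1.$$

Hence $\Lambda(d)<0$ for $0<|d|\le1/3$.

*Case $|d|\ge1/3$.* Let $X=1$ with probability $\alpha=1/10$, and $X=0$ with probability $\bar\alpha=9/10$. For $f_0=(X-\beta_1)\phi$ and $\nu=(X-\beta_2)\phi$, the measurement does not depend on $X$. Thus $\mathbb E\,y^2\ge\alpha\bar\alpha(\phi')^2$. We have

$$\min_\beta\mathbb E|X-\beta|^q=\alpha\bar\alpha(\alpha^{p-1}+\bar\alpha^{p-1})^{1-q},$$

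and likewise with $p$ and $q$ exchanged. This two-point computation is the one behind Franchetti's constant, in the form due to Móri (see [13]). With the minimizing $\beta_1,\beta_2$, inequality (25) becomes

$$\gamma^2\ge S(d)K_\phi(d),\qquad S(d)=\Big(\frac{\alpha^{p-1}+\bar\alpha^{p-1}}p\Big)^{1/p}\Big(\frac{\alpha^{q-1}+\bar\alpha^{q-1}}q\Big)^{1/q}.\tag{26}$$

The function $\log S$ is even. It is convex by Hölder's inequality and the convexity of $x\log x$. Its values include $S(0)=1/2$, $S(1/3)=0.57926\ldots$ and $S(1/2)=0.68870\ldots$. We use

$$\phi_-=\begin{cases}-(t+4)^2/3,&-4\le t\le-1,\\t^2-4,&-1\le t\le5,\end{cases}\qquad\phi_+=\begin{cases}-(t+16)^2/15,&-16\le t\le-1,\\t^2-16,&-1\le t\le6,\\12t-52,&6\le t\le7.\end{cases}$$

Direct integration gives $\|\phi_-'\|_2^2=172$, $\|\phi_+'\|_2^2=1360/3$ and the following values.

| $\phi$ | $d$ | $\lVert\phi\rVert_p$ | $\lVert\phi''\rVert_q$ | $K_\phi(d)$ exceeds |
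|---|---|---|---|---|
| $\phi_-$ | $-1$ | $39$ | $2$ | $2.205$ |
| $\phi_-$ | $0$ | $390.6^{1/2}$ | $(76/3)^{1/2}$ | $1.729$ |
| $\phi_+$ | $1/3$ | $<40635^{1/3}$ | $2(7+15^{-1/2})^{2/3}$ | $1.758$ |
| $\phi_+$ | $1/2$ | $<813340^{1/4}$ | $2(7+15^{-1/3})^{3/4}$ | $1.681$ |
| $\phi_+$ | $1$ | $32$ | $16$ | $0.885$ |

For $d\le-1/3$, concavity gives $K_{\phi_-}(d)>1.87$. Since $S(d)\ge S(1/3)$, we obtain $\gamma^2>1.08$.

On $[1/3,1/2]$, bound $\log S$ below by its secant through $0$ and $1/3$. On $[1/2,1]$, use its secant through $1/3$ and $1/2$. Adding $\log K_{\phi_+}$ gives a concave function on each interval, so only the endpoints need checking. The resulting lower bounds on $SK_{\phi_+}$ are $1.018$ and $1.048$ for the first interval, and $1.157$ and $1.024$ for the second. All exceed one. ∎

### E. Numerical Evaluation

For $n=2$,

$$Z=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix},\qquad g=1,\qquad h=\tfrac12.$$

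Theorem 1 becomes

$$\gamma_2^{\rm H}(d)=1+\tfrac34(\lambda|d|)^{2/3}+o(|d|^{2/3}),\qquad\tfrac34\lambda^{2/3}=0.570\ldots$$

Attaining this expansion requires $k_1\sim k_2\sim(\lambda|d|)^{-2/3}$.

The design (22) has $k=(2,1)^\top$ and output $x_2-\lceil x_1-m\rfloor^{1/(1-d)}$. At $d=0$, its transfer function is $s/(s+1)$. By Theorems 2 and 3, this filter minimizes the gain jointly over all degrees in $(-1,1)$ and all causal first-order differentiators.

At $d=-1/2$, the estimate reported in [3] is $3.990$. Inequality (26) gives $\gamma^2\ge S(1/2)\sqrt{1.729\cdot2.205}>1.344$. No tuning, storage function or causal redesign can therefore bring that estimate below $1.159$.

## VI. Conclusions

For every fixed dimension, the best homogeneous $\mathcal L_2$-gain of the homogeneous differentiator has a cusp of exponent $2/3$ at degree zero. We have determined its coefficient and the leading term of the gains that attain it. A feedthrough term removes the $|d|^{2/3}$ loss. In dimension two, degree zero is the unique optimal degree in $(-1,1)$, even among all causal differentiators.

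Theorems 1 and 2 are asymptotic and come without an explicit range of $d$. We have not determined the exact optimum at a fixed $d\ne0$, nor the globally optimal degree for $n\ge3$.
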